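\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\loss}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}

\title{Exact Simplicity Bias via Sharpness Minimization\\ at a Fixed Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry, Li, Reddi and Jegelka proved that label noise SGD, on a two-layer network with frozen output weights and linearly independent inputs, approaches the flattest interpolant, in which all neurons are equal. Their guarantee is asymptotic: the step size must shrink with the desired accuracy, at an unspecified rate. We show that the neurons merge \emph{exactly} at a fixed step size. From every initialization their mutual distances decay exponentially, with no noise floor. For activations whose derivatives grow polynomially, the inverse step size and the running time are polynomial in the problem parameters. The normality assumption of the earlier work is not needed. We then characterize the smooth activations with positive derivative for which neurons collapse from every initialization, for generic labels: the derivative must be strictly convex, and this suffices. Finally, for a class of odd activations, we prove convergence to the flattest interpolant and exact collapse when both layers are trained. The main tool is an averaging inequality for discrete SGD that is uniform in time and applies to the logarithm of the excess sharpness.
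\end{abstract}

\section{Introduction}

Trained networks often have features of low rank \citep{huh}. One candidate explanation is the preference of noisy training for flat minima. As the step size tends to zero, label noise SGD first fits the data and then follows the gradient flow of the Hessian trace, or \emph{sharpness}, on the manifold of interpolants \citep{blanc,damian,li}.

\citet{gatmiry} turned this explanation into a theorem for a nonlinear model. They take a two-layer network with output weights frozen at one and linearly independent inputs. The activation $\phi$ has $\phi'$ and $\phi'''$ bounded below by positive constants, and satisfies the normality condition $\beta\phi''\le\phi'^2\phi'''$. Their Theorem~1.1 gives, for each $\epsilon>0$, a step size threshold below which SGD comes $\epsilon$-close to the flattest interpolant. All neurons of that interpolant agree on the data.

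The threshold comes from a weak convergence theorem, so it depends on $\epsilon$ and carries no quantitative bound. The result therefore gives no running time. It also leaves open whether, in any single run, the noise keeps the neurons apart.
\begin{quote}
\emph{(1) Do the neurons merge at a fixed step size, and do they do so in polynomial time?}
\end{quote}
The same authors ask which activations admit global convergence and where the barriers lie. We add the question of whether the output layer has to be frozen.
\begin{quote}
\emph{(2) Exactly which activations produce this collapse? Does it survive when both layers are trained?}
\end{quote}

\begin{table}[t]
\centering\small
\begin{tabular}{l|p{5.1cm}|p{7.2cm}}
Result & Activation and model & Conclusion\\ \hline\hline
Theorem~\ref{thm:main} & $\inf\phi'>0$, $\phi'''\ge0$, and $\phi'''>0$ at the targets & Exact collapse at a fixed step size from any initialization, with quantitative bounds\\ \hline
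Theorem~\ref{thm:char} & $\phi'>0$ & Global collapse for generic labels if and only if $\phi'$ is strictly convex\\ \hline
Theorem~\ref{thm:rate} & As in Theorem~\ref{thm:main} & The rate per step has order exactly $\eta^2\sigma^2$\\ \hline
Theorem~\ref{thm:both} & Odd activations (Assumption~\ref{as:odd}), both layers trained & Collapse onto the flattest interpolant from almost every initialization at which gradient flow fits the data
\end{tabular}
\caption{Overview of the results. All assume linearly independent inputs.}
\label{tab}
\end{table}

We consider $m\ge2$ neurons, a smooth activation, and
\begin{equation}\label{eq:model}
f_i(\theta)=\sum_{j=1}^m\phi(\theta_j^\top x_i)\quad(i\le n),\qquad r=f-y,\qquad \loss=\tfrac12\|r\|^2 .
\end{equation}
The factor $\frac12$, absent in \citet{gatmiry}, only rescales the step size and the sharpness. Label noise SGD is
\begin{equation}\label{eq:sgd}
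\theta[t+1]=\theta[t]-\eta\sum_{i=1}^n\big(r_i(\theta[t])+\zeta_{t,i}\big)Df_i(\theta[t]).
\end{equation}
The $\zeta_{t,i}$ are independent, and are either $\mathcal N(0,\sigma^2)$ (\emph{Gaussian noise}) or uniform on $\{\pm\sigma\}$ (\emph{sign noise}). Components of $\theta_j$ orthogonal to the data never move and do not affect the loss, so we discard them.

Put $z_i^*=\phi^{-1}(y_i/m)$ and $T_\eta=\exp(\eta^{-1/5})$. Let $\Delta=(\theta_j-\frac1m\sum_k\theta_k)_{j\le m}$ be the deviation of the neurons from their mean. The three errors bounded by \citet{gatmiry} are all dominated by
\[
\err(\theta)=\max\Big\{\loss(\theta),\ \big|\Tr D^2\loss(\theta)-\inf_{\loss=0}\Tr D^2\loss\big|,\ \max_{i,j}|\theta_j^\top x_i-z_i^*|\Big\}.
\]
Our main theorem holds under Assumptions~\ref{as:data} and~\ref{as:act}, which are weaker than theirs and which define $\mu,\rho,\gamma$.

\begin{theorem}[Exact collapse at a fixed step size]\label{thm:main}
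For every $\theta[0]$ and $\sigma>0$ there are $\eta_0,c,C>0$ with the following property. Let $\eta\le\eta_0$ and let $T\ge0$ be an integer, with $T\le T_\eta$ if the noise is Gaussian. With probability at least $1-1/T_\eta$:
\begin{enumerate}
\item $\|\Delta[t]\|\le Ce^{-c\eta^2\sigma^2t}$ for all $t\le T$. For sign noise this holds simultaneously for all $t\ge0$.
\item $\err(\theta[T])\le Ce^{-c\eta^2\sigma^2T}+C\eta^{1/4}$.
\item For every $k\ge0$, taking $k$ noiseless steps of size $\eta$ from $\theta[T]$ gives a point with
$\err\le Ce^{-c\eta^2\sigma^2T}+Ce^{-m\mu\rho^2\eta k/2}$.
\end{enumerate}
If every derivative of $\phi$ has at most polynomial growth, then $1/\eta_0$, $1/c$ and $C$ are bounded by a polynomial, depending only on $\phi$, in $n,m,1/\mu,1/\gamma,\sigma,1/\sigma,\|y\|$ and $\|\theta[0]\|$. If $\phi'''\ge\rho_2>0$ everywhere, one can take $c=\mu\rho^2\rho_2/(6\max_i\phi'(z_i^*))$ for every initialization.
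\end{theorem}

Item 2 contains Theorem~1.1 of \citet{gatmiry}, with the threshold $\min\{\eta_0,(\epsilon/2C)^4\}$. The remaining results, listed in Table~\ref{tab}, go further in three ways.
\begin{itemize}
\item \textbf{Exact simplicity bias.} Item 1 has no additive error. With sign noise the iterates fluctuate forever, yet the distance of the feature matrix from the matrices of rank at most one tends to zero exponentially.
\item \textbf{Running time.} By item 3, sign noise and one step size reach every accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. Under the growth condition the prefactor is polynomial. For Gaussian noise the step size need only decrease like $(\log\log(1/\epsilon))^{-5}$.
\item \textbf{Scope.} Strict convexity of $\phi'$ is the exact condition for global collapse. For activations such as $z^3+\nu z$ and $\sinh z$, collapse persists when the output layer is trained, although the sharpness then has saddle points.
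\end{itemize}

\section{Related Work}

\paragraph{Label noise and sharpness.}
\citet{blanc} identified the implicit regularizer. \citet{damian} proved convergence at finite step size to approximate stationary points of a regularized loss. \citet{li} derived the limiting flow from the theory of \citet{katz}; see also \citet{shalova}. Our model, the flattest interpolant of \eqref{eq:model}, and the description of stationary points through $\phi''$ are due to \citet{gatmiry}. We know of no stronger result for this model. Recent results with two trained layers concern linear networks. \citet{zhang} study the escape from the lazy regime. \citet{steph} prove recovery in matrix sensing in the limit of small step size, by showing that the sharpness flow avoids its spurious critical points. Theorem~\ref{thm:both} follows a similar outline for a nonlinear network.

\paragraph{Collapse caused by noise.}
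\citet{chen} observed that SGD is attracted to the invariant sets on which neurons coincide. They gave a sufficient condition for local attraction in a diffusion approximation, using a supermartingale built from the distance to the set. \citet{varre} prove rank deficiency for a diffusion model of linear networks. The phenomenon is a form of synchronization by noise \citep{fgs}. Our result is global and concerns the discrete algorithm.

\paragraph{Techniques.}
We use the perturbed test function method \citep{kushner}. Our corrector is an explicit second-order substitute for composition with the limit map of gradient flow, the device of \citet{katz} and \citet{li}. Studying stability through the logarithm of a distance goes back to \citet{khas}. The finite-length argument in Appendix~\ref{app:char} is that of \citet{loj}.

\section{Main Results}

\textbf{Problem Setup.} We keep the data assumption of \citet{gatmiry} throughout.
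\begin{assumption}[Independent inputs]\label{as:data}
The inputs have unit norm, and $X=(x_1|\cdots|x_n)$ satisfies $X^\top X\succeq\mu I$ with $\mu>0$.
\end{assumption}
We work in the span of the data, so $X$ is square and the pre-activations $z_{ji}=\theta_j^\top x_i$ are linear coordinates. Let $\M=\{r=0\}$ and $F=\sum_i\|Df_i\|^2$. On $\M$ we have $F=\Tr D^2\loss$. With $\nabla$ the Riemannian gradient on $\M$, the \emph{sharpness flow} is
\begin{equation}\label{eq:flow}
\dot\theta(s)=-\tfrac{\sigma^2}{4}\nabla F(\theta(s)).
\end{equation}
For the model \eqref{eq:model}, $\theta^*$ is the point with $z_{ji}=z_i^*$ for all $i,j$.

``With high probability'' means with probability at least $1-1/T_\eta$. Let $\theta^\circ$ have identical neurons. We say that SGD from $\theta[0]$ \emph{collapses onto} $\theta^\circ$ if there are $c,C>0$ such that, for all small $\eta$, with high probability,
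\begin{equation}\label{eq:collapse}
\|\Delta[t]\|\le Ce^{-c\eta^2t}\quad\text{and}\quad\|\theta[t]-\theta^\circ\|\le Ce^{-c\eta^2t}+C\eta^{1/4}\qquad\text{for all }t\le T_\eta .
\end{equation}
Unless stated otherwise, results hold for both kinds of noise and every $\sigma>0$.

\subsection{Characterization of Activations}

Call $y$ \emph{attainable} if every $y_i/m$ lies in the range of $\phi$.

\begin{theorem}[Strict convexity is necessary and sufficient]\label{thm:char}
Let $\phi$ be smooth with $\phi'>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\phi'$ is strictly convex.
\item[(b)] For an open dense set of attainable labels, SGD collapses onto $\theta^*$ from every initialization.
\end{enumerate}
When they hold, $\theta^*$ is the unique flattest interpolant. If $\phi'''>0$ everywhere, collapse occurs for all attainable labels.
\end{theorem}

No uniform bound on $\phi'$ is assumed. The theorem covers $e^z$, for which sublevel sets of the sharpness on $\M$ can be unbounded. It also shows that for $\tanh$, sigmoid and softplus there is an open set of labels for which some initialization fails.

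\subsection{Convergence Rate}

The quantitative results use the following condition.
\begin{assumption}[Convex derivative]\label{as:act}
$\rho:=\inf\phi'>0$, $\phi'''\ge0$, and $\gamma:=\min_i\phi'''(z_i^*)>0$.
\end{assumption}
For $\nu>0$ it holds for $z^3+\nu z$ with any labels, and for $z^{2k+1}+\nu z$, $k\ge2$, with nonzero labels. Put
\[
\Gamma=\sum_i\phi'(z_i^*)\phi'''(z_i^*)\,x_ix_i^\top .
\]

\begin{theorem}[Two-sided rate]\label{thm:rate}
Under Assumption~\ref{as:act}, take sign noise and $\Delta[0]\ne0$. There is $C$ such that for all small $\eta$, with high probability,
\[
\lambda_{\min}(\Gamma)-C\sqrt\eta\le\liminf_{t\to\infty}\frac{-2\log\|\Delta[t]\|}{\eta^2\sigma^2t}
\le\limsup_{t\to\infty}\frac{-2\log\|\Delta[t]\|}{\eta^2\sigma^2t}\le\lambda_{\max}(\Gamma)+C\sqrt\eta .
\]
\end{theorem}
Thus the order $\eta^2\sigma^2$ of the exponent in Theorem~\ref{thm:main} cannot be improved.

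\subsection{Training Both Layers}

Now let $f_i=\sum_ja_j\phi(\theta_j^\top x_i)$. A neuron is a pair $(a_j,\theta_j)$. Both $\theta$ and $\Delta$ refer to these pairs, and \eqref{eq:sgd} updates all coordinates.
\begin{assumption}[Odd activation]\label{as:odd}
$\phi$ is odd and real analytic, $\nu:=\phi'(0)>0$, $\phi'''>0$, and $\phi'/(1+\phi^2)$ is bounded.
\end{assumption}
Negating a neuron leaves $f$ unchanged and commutes with SGD. Let $U$ be the set of points from which the gradient flow of $\loss$ converges to a point of $\M$.

\begin{theorem}[Collapse with a trained output layer]\label{thm:both}
Under Assumption~\ref{as:odd} there is $C_\phi$, depending only on $\phi$, such that the following hold whenever $y\ne0$ and $m\ge C_\phi\sqrt n\,\|y\|_\infty$.
\begin{enumerate}
\item Up to negating neurons there is a unique flattest interpolant $\theta^\circ$, and its neurons are identical. All other stationary points of $F$ on $\M$ are strict saddles.
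\item For Lebesgue almost every $\theta[0]\in U$, after negating a suitable set of neurons, SGD collapses onto $\theta^\circ$.
\item $U$ is open and contains every point with $\|a\|^2>4\|r\|/(\nu\sqrt\mu)$.
\end{enumerate}
\end{theorem}
For $z^3+\nu z$ or $\sinh z$ with independent standard Gaussian initial weights, the law of large numbers gives $\|a\|^2/m\to1$ and $\|r\|/m\to0$. So $\theta[0]\in U$ with probability tending to one as $m\to\infty$.

\section{Proof Sketches}

This section states the lemmas and explains their roles. The appendices contain the full proofs.

\subsection{Additional Notation}\label{sec:notation}

The constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on neither $\eta$ nor time, and $\eta$ is always below a constant threshold. For either model put $A=Df$, $Y_i=Df_i$ and $H=AA^\top$, so that $F=\Tr H$. Where $H\succ0$, define
\[
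\alpha=H^{-1}A\,DF,\qquad b=DF-A^\top\alpha .
\]
On $\M$ we have $b=\nabla F$. The Riemannian Hessian of $F$ is the restriction of $Q=D^2F-\sum_i\alpha_iD^2f_i$ to $\ker A$. A stationary point is a \emph{nondegenerate minimizer} if this restriction is positive definite, and a \emph{strict saddle} if it has a negative eigenvalue.

Where $H\succeq\lambda I$, the gradient flow $\dot\theta=-A^\top r$ of the loss satisfies
\begin{equation}\label{eq:length}
\tfrac{d}{ds}\|r\|\le-\sqrt\lambda\,\|\dot\theta\|\le-\lambda\|r\|.
\end{equation}
A flow that stays in such a region has length at most $\|r(0)\|/\sqrt\lambda$ and converges to a point of $\M$.

Let $V$ be the subspace where all neurons are equal and $\Pi$ the orthogonal projection onto $V^\perp$, so that $\Delta=\Pi\theta$. A vector field is \emph{$V$-tangent} if it lies in $V$ at points of $V$. Gradients of permutation invariant functions, such as $Y_i$ and $DF$, are $V$-tangent. In particular SGD preserves $V$. We write $Yh=Dh[Y]$.

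\paragraph{The frozen model.}
For \eqref{eq:model} put $u_{ji}=\phi(z_{ji})$, $u_i^*=y_i/m$ and $G=(\phi'\circ\phi^{-1})^2$. Then $G'(\phi(z))=2\phi''(z)$ and $G''(\phi(z))=2\phi'''(z)/\phi'(z)$. Direct calculation gives
\begin{equation}\label{eq:formulas}
H_{ii}=\sum_jG(u_{ji}),\qquad v^\top Hv\ge\mu\sum_iv_i^2H_{ii},\qquad
b_j=\sum_i\phi'(z_{ji})\big(G'(u_{ji})-\alpha_i\big)x_i .
\end{equation}
At $\theta^*$ we have $\alpha_i=2\phi''(z_i^*)$ and $Q[v,v]=2\sum_jv_j^\top\Gamma v_j$.

\paragraph{Probability conventions.}
An event is \emph{negligible} if its probability is at most $C\exp(-\eta^{-1/4}/2)$. A union of $CT_\eta$ negligible events has probability at most $1/T_\eta$, and no proof below discards more than that many.

We replace each Gaussian $\zeta_{t,i}$ by $\zeta_{t,i}\mathbf 1\{|\zeta_{t,i}|\le\sigma\eta^{-1/8}\}$. Up to time $T_\eta$ this costs $CT_\eta$ negligible events. From now on the noise is therefore symmetric, $\sigma^2$-sub-Gaussian, bounded by $\sigma\eta^{-1/8}$, and of variance $\sigma^2(1+O(\eta))$.

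In the lemmas, $\K$ is a compact set containing $\theta[0]$, and $\K'$ is its closed neighborhood of some fixed radius. We assume $H\succeq\lambda I$ on $\K'$, with $\lambda>0$. Let $\tau$ be the first time with $\theta[\tau]\notin\K$, and let $t_0=\lceil\log(1/\eta)/(\lambda\eta)\rceil$. A step from $\K$ has length $O(\eta^{7/8})$, so it stays in $\K'$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The first $t_0$ steps fit the data, and afterwards the residual is small.
\begin{lemma}[Residual]\label{lem:res}
Fix integers $s\le t$. Outside a negligible event, if $t\le\tau$ then
\begin{enumerate}
\item[(i)] $\|r[t]\|\le e^{-\lambda\eta(t-s)}\|r[s]\|+C\eta^{1/4}$;
\item[(ii)] $\|\theta[t]-\theta[s]\|\le\|r[s]\|/\sqrt\lambda+C\eta^{1/5}$, provided that $t\le s+t_0$.
\end{enumerate}
\end{lemma}

The local geodesic convexity of \citet{gatmiry} is replaced by a Polyak--\L ojasiewicz (PL) inequality, which needs no normality. Let $F^*=F(\theta^*)$. When $G$ is convex, Jensen's inequality shows that $F^*=\min_\M F$.

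\begin{lemma}[PL inequality for the sharpness]\label{lem:pl}
Under Assumption~\ref{as:act}, let
\[
\Lambda=\min_i\inf_{|z|\le R,\ z\ne z_i^*}\phi'(z)^2\,\frac{\phi''(z)-\phi''(z_i^*)}{\phi(z)-\phi(z_i^*)} .
\]
Then $\Lambda>0$, and $\|\nabla F\|^2\ge2\mu\Lambda(F-F^*)$ at every point of $\M$ with $\max|z_{ji}|\le R$. If $\phi'''\ge\rho_2$, then $\Lambda\ge\rho^2\rho_2/\max_i\phi'(z_i^*)$ for every $R$.
\end{lemma}
\begin{proof}
The function $\phi''$ is nondecreasing and $\phi'''\ge\gamma/2$ near $z_i^*$. Hence $|\phi''(z)-\phi''(z_i^*)|\ge c\min\{|z-z_i^*|,1\}$, which gives $\Lambda>0$. If $\phi'''\ge\rho_2$, convexity of $\phi'$ bounds the quotient below by $\rho_2/\max\{\phi'(z),\phi'(z_i^*)\}$. This gives the last claim.

On $\M$ the numbers $\delta_{ji}=u_{ji}-u_i^*$ satisfy $\sum_j\delta_{ji}=0$. By convexity,
\[
F-F^*\le\Sigma:=\sum_{i,j}\big(G'(u_{ji})-G'(u_i^*)\big)\delta_{ji}=\sum_{i,j}\big(G'(u_{ji})-\alpha_i\big)\delta_{ji}.
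\]
The first expression gives $\Sigma\ge2\Lambda\sum\delta_{ji}^2/\phi'(z_{ji})^2$. The second, with Cauchy--Schwarz and \eqref{eq:formulas}, gives $\Sigma^2\le\mu^{-1}\|b\|^2\sum\delta_{ji}^2/\phi'(z_{ji})^2$. Therefore $2\mu\Lambda\Sigma\le\|b\|^2$.
\end{proof}

So $\log(F-F^*)$ decreases at a fixed positive speed along the sharpness flow. To transfer this to SGD, we extend $F-F^*$ from $\M$ to a function $J$ that vanishes on all of $V$. Although $\log J$ is singular on $V$, every SGD step is a combination of $V$-tangent fields, and along these its derivatives are bounded. To express this, define for $\theta\notin V$
\[
|v|_\theta=\|v\|+\|\Pi v\|/\|\Pi\theta\| .
\]
A function $h$, smooth near $\K'\setminus V$, is \emph{tame} if $|D^kh(\theta)[v_1,\dots,v_k]|\le C_k\prod_l|v_l|_\theta$ on $\K'\setminus V$ for every $k\ge1$. Only a bounded number of orders $k$ will be used. The function $h$ itself may be unbounded.

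\begin{lemma}[Tame functions]\label{lem:tame}
\begin{enumerate}
\item[(i)] Functions smooth near $\K'$ are tame. Bounded tame functions form an algebra.
\item[(ii)] If $Y$ is a globally smooth $V$-tangent field, then $|Y|_\theta\le C$, and $Yh$ is bounded and tame for every tame $h$.
\item[(iii)] If $J$ is globally smooth, $J$ and $DJ$ vanish on $V$, and $J\ge c\|\Delta\|^2$ on $\K'$, then $\log J$ is tame.
\end{enumerate}
\end{lemma}

By (ii), a step from $\K$ changes $\Delta$ by $O(\eta^{7/8})\|\Delta\|$. If $\theta[0]\notin V$, the iterates therefore avoid $V$ up to time $\tau$. The next lemma is the main estimate.

\begin{lemma}[Averaging, uniformly in time]\label{lem:avg}
Let $h$ be tame and $\theta[0]\notin V$. Let $g$ be continuous with $Dh[b]\ge g-C\|r\|$ on $\K\setminus V$. Fix $s$. Outside one negligible event, for all integers $t$ with $s\le t\le\tau$,
\begin{align*}
h(\theta[t])\le h(\theta[s])&-\frac{\eta^2\sigma^2}{4}\sum_{k=s}^{t-1}g(\theta[k])+C\eta^{5/2}(t-s)\\
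&+C\|r[s]\|+\min\{C\|r[t]\|,\tfrac12\}+\eta^{1/4}.
\end{align*}
If $h$ is smooth and $g=Dh[b]$, this also holds for $\theta[0]\in V$.
\end{lemma}

The residual is not assumed small here, so the lemma covers its rare large excursions over an infinite horizon. Taking $h=\log J$ gives Theorem~\ref{thm:main}. Taking $h=\pm\log\|\Delta\|$ gives Theorem~\ref{thm:rate}.

\subsection{Proof Sketch of Theorems~\ref{thm:char} and~\ref{thm:both}}

Both theorems reduce to statements about deterministic flows. Part (i) below is a version of the limit theorem of \citet{li}. Part (ii) upgrades it to exact collapse.

\begin{lemma}[From flows to SGD]\label{lem:transfer}
Assume $H\succ0$ on $\M$. Suppose the gradient flow of $\loss$ from $\theta[0]$ converges to $\theta(0)\in\M$, and let $\theta(s)$ solve \eqref{eq:flow}.
\begin{enumerate}
\item[(i)] For all $S,\varepsilon>0$ and all small $\eta$, with high probability $\|\theta[\lfloor S\eta^{-2}\rfloor]-\theta(S)\|\le\varepsilon$.
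\item[(ii)] If $\theta(s)$ converges to a nondegenerate minimizer $\theta^\circ\in V$, then SGD collapses onto $\theta^\circ$.
\end{enumerate}
\end{lemma}

For Theorem~\ref{thm:char} the difficulty is to exclude escape to infinity when $\inf\phi'=0$. We do this with a one-sided \L ojasiewicz inequality. For Theorem~\ref{thm:both}, each neuron of a stationary point is determined by its output weight, which solves a scalar equation common to all neurons. In a wide network some neuron carries a small share of the output, and this forces the equation to have only one positive root.

\section{Conclusion}

For two-layer networks on linearly independent inputs, the rank-one bias of label noise SGD is exact at a fixed step size. Strict convexity of $\phi'$ determines when it is global, and for the odd activations above it extends to a trained output layer. We have not treated linearly dependent inputs or deeper networks. The polynomial bounds are proved only for Theorem~\ref{thm:main}, and their exponents are not optimized.

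\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:formulas}, $H\succeq\lambda I$ everywhere with $\lambda=m\mu\rho^2$. Also $\phi$ is a diffeomorphism of $\R$.

\paragraph{The potential.}
Put $\delta_{ji}=u_{ji}-f_i/m$, so that
\begin{equation}\label{eq:split}
u_{ji}-u_i^*=\delta_{ji}+r_i/m,\qquad \textstyle\sum_j\delta_{ji}=0 .
\end{equation}
Define
\[
J=\sum_{i,j}\mathcal B_i(\delta_{ji}),\qquad \mathcal B_i(v)=G(u_i^*+v)-G(u_i^*)-G'(u_i^*)v .
\]
Then $J=F-F^*$ on $\M$, and $J$ and $DJ$ vanish on $V$. The function $G$ is convex and $G''\ge\gamma/\phi'(z_i^*)$ near $u_i^*$, so
\begin{equation}\label{eq:breg}
\mathcal B_i(v)\ge c\min\{v^2,|v|\}.
\end{equation}
Moreover $\sum_{i,j}\delta_{ji}^2=\frac1{2m}\sum_{i,j,k}(u_{ji}-u_{ki})^2\ge\mu\rho^2\|\Delta\|^2$. Hence $J\ge c\|\Delta\|^2$ on each bounded set, and $\log J$ is tame by Lemma~\ref{lem:tame}.

\paragraph{The region.}
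Let $R_0=\|\theta[0]\|+\|r[0]\|/\sqrt\lambda+1$ and $J_0=1+\max_{\|\theta\|\le R_0}J$. On $\{J\le3J_0\}$ the $\delta_{ji}$ are bounded by \eqref{eq:breg}. On this set \eqref{eq:split} gives $H_{ii}\le C$ for each $i$ with $\mu r_i^2<n\sigma^2$. Since $H_{ii}\ge m\rho^2$ for all $i$,
\[
r^\top Hr-n\sigma^2\Tr H\ge\sum_i(\mu r_i^2-n\sigma^2)H_{ii}\ge\lambda\|r\|^2-C\qquad\text{on }\{J\le3J_0\}.
\]
Choose $R_1\ge\max_{\|\theta\|\le R_0}\|r\|$ so that the right side is at least $1$ when $\|r\|\ge R_1$. Set
\[
\K=\{J\le3J_0,\ \|r\|\le R_1+1\}.
\]
This set is compact by \eqref{eq:split}, and it contains the ball of radius $R_0$. Let $\K'$ be its unit neighborhood. Take $\Lambda$ from Lemma~\ref{lem:pl} with $R=\max_\K\|\theta\|$.

\paragraph{The drift.}
Let $h=\log J$. On $(\M\cap\K)\setminus V$ we have $Dh[b]=\|\nabla F\|^2/(F-F^*)\ge2\mu\Lambda$.

To extend this off $\M$, let $Z_i$ be the field that moves each $z_{ji}$, $j\le m$, at speed $1/(m\phi'(z_{ji}))$ and fixes the other pre-activations. It is smooth and $V$-tangent. From $\theta\in\K\setminus V$, follow $-\sum_ir_i(\theta)Z_i$ for unit time, with the coefficients frozen. The $\delta_{ji}$ stay constant and the residual decreases linearly to zero. So the path stays in $\K\setminus V$ and ends on $\M$. By Lemma~\ref{lem:tame}, the function $Dh[b]=Dh[DF]-\sum_i\alpha_iY_ih$ is tame, and its derivatives along the $Z_i$ are bounded. Therefore
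\begin{equation}\label{eq:drift}
Dh[b]\ge2\mu\Lambda-C\|r\|\qquad\text{on }\K\setminus V .
\end{equation}

\paragraph{Item 1.}
Apply Lemma~\ref{lem:res} with $s=0$, for every $t\le T_\eta$ and for $t=T$. Part (ii) gives $\|\theta[t]\|\le R_0$ for $t\le\min\{\tau,t_0\}$. Thus $\tau>t_0$ and $J\le J_0$ up to time $t_0$. Part (i) gives $\|r[t_0]\|\le C\eta^{1/4}$.

If $\theta[0]\notin V$, Lemma~\ref{lem:avg} and \eqref{eq:drift} give, for $t_0\le t\le\tau$,
\[
\log J(\theta[t])\le\log J_0-\big(\tfrac12\mu\Lambda\sigma^2-C\sqrt\eta\big)\eta^2(t-t_0)+\tfrac12+C\eta^{1/4}.
\]
Since $\eta^2t_0\le C\sqrt\eta$ and $e^{1/2}<2$, it follows that
\begin{equation}\label{eq:Jdecay}
J(\theta[t])\le2J_0\exp(-\mu\Lambda\eta^2\sigma^2t/3)\qquad\text{for all }t\le\tau .
\end{equation}
If $\theta[0]\in V$ this is trivial. In either case an exit from $\K$ requires $\|r\|>R_1+1$. Lemma~\ref{lem:res}(i) excludes this up to time $T_\eta$, so $\tau>T_\eta$.

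For sign noise we have $\zeta^\top H\zeta\le n\sigma^2\Tr H$. Writing $+$ for the next iterate, a step from $\K$ satisfies
\[
\|r^+\|^2\le\|r\|^2-2\eta\,r^\top H(r+\zeta)+C\eta^2\le\|r\|^2-\eta\big(r^\top Hr-n\sigma^2\Tr H\big)+C\eta^2 .
\]
So $\|r\|$ decreases whenever $\|r\|\ge R_1$. It changes by less than $1$ in any step, and hence $\tau=\infty$. For both kinds of noise, item 1 follows from \eqref{eq:Jdecay} with exponent $c=\mu\Lambda/6$. Lemma~\ref{lem:pl} gives the stated value of $c$ when $\phi'''\ge\rho_2$.

\paragraph{Item 2.}
On bounded sets, \eqref{eq:split} gives
\begin{equation}\label{eq:err}
\err(\theta)\le C\|\theta-\theta^*\|\le C(\|\Delta\|+\|r\|).
\end{equation}
Combine this with item 1 and Lemma~\ref{lem:res}(i) at time $T$.

\paragraph{Item 3.}
Work in the ball of radius $1+\max_\K(\|\theta\|+2\|r\|/\sqrt\lambda)$. For small $\eta$, Taylor's formula shows that a noiseless step satisfies $\|r^+\|^2\le\|r\|^2-\eta\|A^\top r\|^2$. Hence
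\[
\|r^+\|\le\|r\|-\tfrac12\sqrt\lambda\,\|\theta^+-\theta\|\le(1-\lambda\eta/2)\|r\| .
\]
The noiseless iterates therefore stay in the ball, and their residual after $k$ steps is at most $e^{-\lambda\eta k/2}\|r[T]\|$.

The $Y_i$ are $V$-tangent, so $\|\Delta^+\|\le(1+C\eta\|r\|)\|\Delta\|$. If $T\ge t_0$, then $\|r[T]\|\le C\eta^{1/4}$, and the product of these factors is at most $\exp(C\|r[T]\|)\le2$. Now use \eqref{eq:err}. If $T<t_0$, then $e^{-c\eta^2\sigma^2T}\ge\frac12$, and the claim follows from boundedness.

\paragraph{Size of the constants.}
Consider the constants above and in Lemmas~\ref{lem:res}--\ref{lem:avg}. Each is obtained from the parameters listed in the theorem by a bounded number of operations of two kinds:
\begin{itemize}
\item sums, products, quotients and fixed powers of earlier positive constants;
\item bounding a derivative of $\phi$ of bounded order on $[-L,L]$, where $L$ is an earlier constant.
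\end{itemize}
Indeed, $\phi^{-1}$ and its derivatives are controlled by $\phi'\ge\rho$, and all inverses of linear maps are controlled by $\mu$ and $\lambda$. The neighborhoods used for \eqref{eq:breg} and for $\Lambda>0$ have radius at least $\gamma/C$, by a bound on the next derivative. Every condition imposed on $\eta$ follows from one of the form $C\eta^a\le1$, with $a>0$ absolute. Under the growth hypothesis, all constants are therefore polynomially bounded. \qed

\section{Proof of Theorem~\ref{thm:rate}}

We first record an identity valid for both models. Let $\theta^\circ\in V\cap\K$. Freeze $\alpha=\alpha(\theta)$ and put $F_\alpha=F-\alpha^\top f$. Then $b(\theta)=DF_\alpha(\theta)$, while $DF_\alpha(\theta-\Delta)\in V$ is orthogonal to $\Delta$. Integrating $D^2F_\alpha$ from $\theta-\Delta$ to $\theta$ gives, on $\K\setminus V$,
\begin{equation}\label{eq:rayleigh}
D(\log\|\Delta\|)[b]=\frac{\langle\Delta,b\rangle}{\|\Delta\|^2}=\frac{Q(\theta^\circ)[\Delta,\Delta]}{\|\Delta\|^2}+O(\|\theta-\theta^\circ\|).
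\end{equation}
The function $\log\|\Delta\|$ is tame by Lemma~\ref{lem:tame}(iii).

Take $\theta^\circ=\theta^*$ and $\K$ as in Appendix~\ref{app:main}. The last quotient lies in $[2\lambda_{\min}(\Gamma),2\lambda_{\max}(\Gamma)]$, and the error is $O(\|\Delta\|+\|r\|)$. Apply Lemma~\ref{lem:avg} with $s=0$ to the two pairs
\[
h=\log\|\Delta\|,\ \ g=2\lambda_{\min}(\Gamma)-C\|\Delta\|,\qquad\quad
h=-\log\|\Delta\|,\ \ g=-2\lambda_{\max}(\Gamma)-C\|\Delta\| .
\]
On the event of Appendix~\ref{app:main} we have $\tau=\infty$ and $\sum_k\|\Delta[k]\|<\infty$. Divide both inequalities by $\eta^2\sigma^2t/2$ and let $t\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Here $H\succ0$ everywhere. Both flows exist for all positive times, because $\loss,F\ge0$ bounds $\int\|\dot\theta\|^2$ and $\M$ is closed.

\subsection{Necessity}
If $\phi'$ is not strictly convex, then $\phi'''\le0$ on some open interval. Take any attainable $y$ with $z_1^*$ in this interval; these labels form a nonempty open set. Then $G$ is concave near $u_1^*$. Starting from $\theta^*$, increase $u_{11}$ and decrease $u_{21}$ by the same small amount. This gives $\theta[0]\in\M\setminus\{\theta^*\}$ with $F(\theta[0])\le F(\theta^*)$.

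The sharpness flow from $\theta[0]$ is either constant or strictly decreases $F$, so it does not converge to $\theta^*$. But \eqref{eq:collapse} and Lemma~\ref{lem:transfer}(i) would give $\|\theta(S)-\theta^*\|\le Ce^{-cS}$ for all $S>0$. Hence (b) fails.

\subsection{Sufficiency}
Let $\phi'$ be strictly convex. Then $G'$ is strictly increasing, and $\{G''>0\}$ is open and dense in the range of $\phi$. By \eqref{eq:formulas}, $\theta^*$ is the only stationary point. It is the unique minimizer by Jensen's inequality, and it is nondegenerate if all $G''(y_i/m)>0$.

It suffices to show that both flows are bounded. The flow of $\loss$ then converges to a point of $\M$ by \eqref{eq:length}. All limit points of the sharpness flow are stationary, so it converges to $\theta^*$, and Lemma~\ref{lem:transfer}(ii) applies. We use Jensen's inequality in the form
\begin{equation}\label{eq:jensen}
v^\top Hv\ge\mu m\sum_iv_i^2\,G(f_i/m).
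\end{equation}

The function $\phi'$ tends to infinity at one end of $\R$ at least. Replacing $\phi(z),\theta,y$ by $-\phi(-z),-\theta,-y$ if needed, we may assume this happens at $+\infty$. After shifting $\phi$ and the labels, the range of $\phi$ is $\R$ or $(0,\infty)$.

\paragraph{Range $\R$.}
Take labels with all $G''(y_i/m)>0$. Along the flow of $\loss$ the outputs are bounded, so \eqref{eq:jensen} and \eqref{eq:length} give finite length. The bound \eqref{eq:breg} still holds, so sublevel sets of $F$ on $\M$ are compact.

\paragraph{Range $(0,\infty)$.}
Now $\phi'$ is convex and integrable at $-\infty$, so $\phi'$ and $\phi''$ tend to zero there. Thus $G$ extends to a $C^1$ function on $[0,\infty)$ with $G(0)=G'(0)=0$. Take labels with $G''(y_i/k)>0$ for all $i\le n$ and $k\le m$. They form an open dense set.

Let $E$ be $\loss$ or $F$. Let $\varepsilon$ be the norm of its gradient (Riemannian for $F$), and $E_\infty$ its limit along the corresponding flow. We claim that for all large times
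\begin{equation}\label{eq:loj}
E-E_\infty\le C\varepsilon^2 .
\end{equation}
Unless the flow is constant, this gives $-\frac d{ds}\sqrt{E-E_\infty}\ge c\|\dot\theta\|$, and so the flow has finite length.

If \eqref{eq:loj} fails, there are times $s_l\to\infty$ at which $E-E_\infty>l\varepsilon^2$. In particular $\varepsilon\to0$ along them. The $u_{ji}$ are positive with bounded sums, so we may assume $u\to u^\infty\ge0$. Then $E(u^\infty)=E_\infty$. We show that \eqref{eq:loj} holds along this sequence, which is a contradiction.

\emph{The case $E=\loss$.} By \eqref{eq:jensen} with $v=r$, each limiting output $f_i^\infty$ is $0$ or $y_i$. If it is $0$, then eventually $0<f_i<y_i$, and $r_i^2$ is smaller than its limit $y_i^2$. Hence
\[
\loss-\loss_\infty\le\tfrac12\sum_{i:\,f_i^\infty=y_i}r_i^2\le C\varepsilon^2 .
\]

\emph{The case $E=F$.} Let $I_i=\{j:u_{ji}^\infty>0\}$, which is nonempty, and $o_i=\sum_{j\notin I_i}u_{ji}$. By \eqref{eq:formulas}, $|G'(u_{ji})-\alpha_i|\le C\varepsilon$ for $j\in I_i$. So $u_{ji}^\infty=y_i/|I_i|$ for $j\in I_i$, and $\alpha_i\to G'(y_i/|I_i|)>0$.

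Since $G''(y_i/|I_i|)>0$, the $u_{ji}$ with $j\in I_i$ are within $C\varepsilon$ of each other. Their sum is $y_i-o_i$, so $|u_{ji}-u_{ji}^\infty|\le C\varepsilon+o_i$. For $j\notin I_i$ we eventually have $G'(u_{ji})-\alpha_i\le-c$. Convexity and $\sum_j(u_{ji}-u_{ji}^\infty)=0$ now give, for large $l$,
\[
F-F_\infty\le\sum_{i,j}\big(G'(u_{ji})-\alpha_i\big)(u_{ji}-u_{ji}^\infty)\le\sum_i\big(C\varepsilon(\varepsilon+o_i)-c\,o_i\big)\le C\varepsilon^2 .
\]

This proves (b). If $\phi'''>0$ everywhere, no attainable label was excluded. \qed

\section{Proof of Theorem~\ref{thm:both}}

Under Assumption~\ref{as:odd}, $\phi''$ is odd and increasing, and $\phi'\ge\nu$. We have
\[
F=\sum_{i,j}\big(a_j^2\phi'(z_{ji})^2+\phi(z_{ji})^2\big),\qquad H\succeq\mu\nu^2\|a\|^2I .
\]
So $F$ is coercive. Since $y\ne0$, we have $H\succ0$ on $\M$, which is therefore an analytic manifold.

\subsection{Stationary points}
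In this subsection constants depend only on $\phi$. Fix a stationary point and put $\kappa=\alpha/2$. The Lagrangian $F-\alpha^\top f$ is the sum over neurons of
\[
\ell(a,z)=\sum_i\big(a^2\phi'(z_i)^2+\phi(z_i)^2-2\kappa_ia\phi(z_i)\big),\qquad (a,z)\in\R\times\R^n .
\]
Every neuron is a critical point of $\ell$, that is,
\begin{align}
\phi(z_i)+a^2\phi''(z_i)&=\kappa_ia\quad(i\le n),\label{eq:z}\\
a\textstyle\sum_i\phi'(z_i)^2&=\textstyle\sum_i\kappa_i\phi(z_i).\label{eq:a}
\end{align}
Negating neurons and pairs $(x_i,y_i)$, and reordering the data, we may assume that all $a_j\ge0$, all $\kappa_i\ge0$, and $\kappa_1=\max_i\kappa_i$.

For each $a\ge0$, equation \eqref{eq:z} has a unique solution $z_i(a)\ge0$, and $z_1(a)$ is the largest of these. We have $\kappa\ne0$, since otherwise $f=0$. Put
\[
p_i(a)=a\phi''(z_i(a)),\qquad \Psi(a)=\sum_i\big(\phi'(z_i(a))^2-\nu^2+\kappa_ip_i(a)\big).
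\]
Since $\phi(z_i)=a(\kappa_i-p_i)$,
\begin{equation}\label{eq:reduced}
\tfrac d{da}\,\ell(a,z(a))=2a\big(\Psi(a)-\|\kappa\|^2+n\nu^2\big).
\end{equation}
Thus every neuron with $a>0$ solves $\Psi(a)=\|\kappa\|^2-n\nu^2$. Such a neuron exists, and $\Psi>0$ on $(0,\infty)$. Hence $\|\kappa\|^2>n\nu^2$.

\paragraph{A vanishing neuron gives a strict saddle.}
If $a_j=0$, then $z_j=0$ by \eqref{eq:z}. The block of $A$ for this neuron vanishes, so every direction in that block is tangent to $\M$. The quadratic part of $\ell$ at the origin is $n\nu^2a^2+\nu^2\|z\|^2-2\nu a\kappa^\top z$. At $(1,\kappa/\nu)$ it equals $n\nu^2-\|\kappa\|^2<0$.

\paragraph{Otherwise some neuron is small.}
Suppose all $a_j>0$. Since $\sum_ja_j\phi(z_{j1})=y_1$, some neuron has an output weight $\bar a$ with $\bar a\phi(\bar z)\le\|y\|_\infty/m$, where $\bar z=z_1(\bar a)$. For this neuron, \eqref{eq:z} and \eqref{eq:a} give
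\begin{equation}\label{eq:balance}
\bar a^2\sum_i\big(\phi'^2-\phi\phi''\big)(z_i)=\sum_i\phi(z_i)^2 .
\end{equation}
As $\phi\phi''\ge0$, we get $\phi(\bar z)\le\sqrt n\,\bar a\,\phi'(\bar z)$. Therefore
\[
\frac{\phi(\bar z)^2}{1+\phi(\bar z)^2}\le C\,\frac{\phi(\bar z)^2}{\phi'(\bar z)}\le C\,\frac{\sqrt n\,\|y\|_\infty}{m}\le\frac{C}{C_\phi}.
\]
So $\bar z$ is as small as we wish when $C_\phi$ is large. Then $\phi'^2-\phi\phi''\ge\nu^2/2$ on $[0,\bar z]$, and \eqref{eq:balance} gives $\bar a\le C\bar z$. Equation \eqref{eq:z} gives $\bar a\kappa_1\le C\bar z$.

Fix $0<c_0\le\nu$ with $c_0^2\phi''\le\phi$ on $[0,1]$, and let $a_*=c_0/(1+\kappa_1)$. We have shown that
\begin{equation}\label{eq:small}
\bar a\le C\bar z\,a_* .
\end{equation}

\paragraph{All neurons equal the small one.}
Differentiating \eqref{eq:z}, with all functions evaluated at $z_i(a)$, gives for $a>0$
\[
z_i'=\frac{\phi-a^2\phi''}{a(\phi'+a^2\phi''')},\qquad p_i'=\frac{\phi'\phi''+\phi\phi'''}{\phi'+a^2\phi'''}\ge0,\qquad p_1'>0 .
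\]
For $0<a\le a_*$ we have $\nu z_i\le\kappa_ia\le\nu$. So $z_i\le1$ and $a^2\phi''(z_i)\le\phi(z_i)$. Hence $z_i'\ge0$ and $\Psi'>0$ on $(0,a_*]$.

On this interval we also have $\kappa_ia/2\le\phi(z_i)\le\kappa_ia$. On $[0,1]$, both $\phi(z)$ and $\phi''(z)$ are comparable to $z$, and $\phi'(z)^2-\nu^2\le Cz^2$. Thus
\[
ca^2\|\kappa\|^2\le\sum_i\kappa_ip_i(a)\le\Psi(a)\le Ca^2\|\kappa\|^2\qquad(a\le a_*).
\]
For $a\ge a_*$, monotonicity of the $p_i$ gives $\Psi(a)\ge ca_*^2\|\kappa\|^2$. When $C_\phi$ is large, \eqref{eq:small} shows that $\bar a<a_*$ and that this lower bound exceeds $\Psi(\bar a)$. So $\bar a$ is the only positive solution of $\Psi(a)=\|\kappa\|^2-n\nu^2$, and all neurons are equal.

At this neuron, the $z$-block of $D^2\ell$ is diagonal with entries $2\phi'(\phi'+\bar a^2\phi''')>0$. By \eqref{eq:reduced}, its Schur complement is $2\bar a\Psi'(\bar a)>0$. Hence $Q\succ0$, and the stationary point is a nondegenerate minimizer.

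\paragraph{Uniqueness.}
The interpolants with identical neurons and $a>0$ form the curve $z_i=\phi^{-1}(y_i/(ma))$, $a\in(0,\infty)$. On it, $b$ lies in $V\cap\ker A$, which is the tangent line of the curve. So every critical point of $F$ along the curve is stationary on $\M$, and is therefore a strict local minimum. There can be at most one, since two would have a local maximum between them. A global minimizer on $\M$ exists by coercivity and is not a strict saddle. This proves item 1.

\subsection{Convergence}
Within distance $\|a[0]\|/2$ of $\theta[0]$, the bound \eqref{eq:length} holds with $\sqrt\lambda=\nu\sqrt\mu\,\|a[0]\|/2$. Under the condition of item 3, $\|r[0]\|/\sqrt\lambda<\|a[0]\|/2$. So the flow never leaves this ball, and it converges to a point of $\M$. The condition defines an open neighborhood of $\M$, and $U$ is the set of points whose flow enters it. Hence $U$ is open, which proves item 3.

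For item 2 we use three known results.
\begin{itemize}
\item A precompact gradient trajectory of an analytic function on an analytic Riemannian manifold converges to a stationary point \citep{loj}.
\item Let a $C^1$ self-map of a manifold have an invertible derivative everywhere. The set of points whose orbit converges to a fixed point with an eigenvalue of modulus greater than one has measure zero \citep[Theorem~2]{lee}.
\item Let a smooth loss have a manifold of minimizers on which the rank of its Hessian equals the codimension. The limit map $\Phi$ of its gradient flow is $C^1$ on any open neighborhood of the manifold from which the flow converges to the manifold (\citealp{falconer}; see also \citealp{li}).
\end{itemize}
By the first, every sharpness trajectory converges. Apply the second to the time-one map of \eqref{eq:flow}. It shows that the points whose trajectory converges to a strict saddle form a null subset of $\M$.

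The map $\Phi:U\to\M$ is the identity on $\M$, so it is a submersion near $\M$. It is invariant under the gradient flow, so it is a submersion on all of $U$. Preimages of null sets under a submersion are null. Hence, for almost every $\theta[0]\in U$, the sharpness flow from $\Phi(\theta[0])$ converges to $\theta^\circ$ after negating some neurons. Lemma~\ref{lem:transfer}(ii) completes the proof. \qed

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:res}}
Let $\psi=\sqrt{\|r\|^2+\eta}$. Then $D\psi=A^\top r/\psi$, and $\|D^2\psi\|\le C\eta^{-1/2}$ on $\K'$. Also
\[
\|A^\top r\|^2/\psi\ge\sqrt\lambda\,\|A^\top r\|\,\|r\|/\psi\ge\sqrt\lambda\,\|A^\top r\|-C\sqrt\eta .
\]
A step has squared length $O(\eta^{7/4})$. For $k<\tau$, Taylor's formula therefore gives
\begin{equation}\label{eq:psi}
\psi_{k+1}\le\psi_k-\eta\sqrt\lambda\,\|A_k^\top r[k]\|+\eta\xi_k+C\eta^{5/4},\qquad
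\xi_k=-\mathbf 1_{k<\tau}\,\zeta_k^\top H_kr[k]/\psi_k ,
\end{equation}
where $\psi_k,A_k,H_k$ are evaluated at $\theta[k]$. The $\xi_k$ are martingale differences, conditionally sub-Gaussian with variance proxy $C$.

We have $\|A^\top r\|\ge\sqrt\lambda(\psi-\sqrt\eta)$. Unrolling \eqref{eq:psi} gives, for $t\le\tau$,
\[
\psi_t\le e^{-\lambda\eta(t-s)}\psi_s+\eta\sum_{k=s}^{t-1}(1-\lambda\eta)^{t-1-k}\xi_k+C\eta^{1/4}.
\]
The middle term has variance proxy $C\eta$, so it is at most $\eta^{1/4}$ outside a negligible event. This proves (i).

If $t\le s+t_0$, then $\eta\sum\xi_k$ and each coordinate of $\eta\sum\mathbf 1_{k<\tau}A_k^\top\zeta_k$ have variance proxy $C\eta\log(1/\eta)$. They are $O(\eta^{1/4})$ outside a negligible event. Summing \eqref{eq:psi} then gives
\[
\eta\sum_{k=s}^{t-1}\|A_k^\top r[k]\|\le\|r[s]\|/\sqrt\lambda+C\eta^{1/4}\log(1/\eta).
\]
Together with \eqref{eq:sgd}, this proves (ii). \qed

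\subsection{Proof of Lemma~\ref{lem:tame}}
Part (i) follows from $\|v\|\le|v|_\theta$ and the product rule.

Let $S$ be a globally smooth map that vanishes to order $o\in\{1,2\}$ on $V$. Taylor's formula with integral remainder, based at $\theta-\Delta$, writes $S(\theta)=\tilde S(\theta)[\Delta^{\otimes o}]$ with $\tilde S$ smooth. The derivatives of $\tilde S$ on $\K'$ are controlled by those of $S$ on a centered ball containing $\K'$. Since $\|\Pi v\|\le\|\Delta\|\,|v|_\theta$, the product rule gives
\begin{equation}\label{eq:vanish}
\|D^kS(\theta)[v_1,\dots,v_k]\|\le C_k\|\Delta\|^o\prod_l|v_l|_\theta\qquad(k\ge0).
\end{equation}
For (ii), take $S=\Pi Y$ and $o=1$. This gives $|D^kY[v_1,\dots,v_k]|_\theta\le C_k\prod_l|v_l|_\theta$ for all $k\ge0$. Now apply the product rule to $Dh[Y]$.

For (iii), take $S=J$ and $o=2$. Every derivative of $\log J$ is a linear combination of products of terms $D^lJ/J$. Each such term is controlled by \eqref{eq:vanish} and $J\ge c\|\Delta\|^2$. \qed

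\subsection{Proof of Lemma~\ref{lem:avg}}

\paragraph{The corrector.}
Define a vector $w$, a matrix $S$ and a symmetric matrix $B$ by
\[
w=H^{-1}(Y_ih)_{i\le n},\qquad S_{ki}=Y_kw_i,\qquad HB+BH=S+S^\top .
\]
The map $B\mapsto HB+BH$ has an inverse of norm at most $1/(2\lambda)$ for the Frobenius norm, and this inverse is smooth in $\theta$. By Lemma~\ref{lem:tame}, the entries of $w,S,B$ are bounded and tame. The matrix $\Omega=HB-S$ is antisymmetric. Put
\[
\hat h=h-w^\top r+\tfrac12r^\top Br .
\]
This function is tame, and $|\hat h-h|\le C\|r\|$. Since $Y_kr_i=H_{ki}$,
\begin{equation}\label{eq:first}
Y_k\hat h=(\Omega r)_k+\tfrac12r^\top(Y_kB)r .
\end{equation}
Antisymmetry of $\Omega$ gives two cancellations:
\[
\sum_kr_kY_k\hat h=O(\|r\|^3),\qquad \sum_kY_kY_k\hat h=\sum_{k,i}\Omega_{ki}H_{ki}+O(\|r\|)=O(\|r\|).
\]
Next, $\sum_kD^2f_k\,Y_k=\frac12DF$, and
\[
D\hat h[DF]=Dh[DF]-w^\top A\,DF+O(\|r\|)=Dh[b]+O(\|r\|).
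\]
Consequently
\begin{equation}\label{eq:second}
\sum_kD^2\hat h[Y_k,Y_k]=\sum_kY_kY_k\hat h-\tfrac12D\hat h[DF]=-\tfrac12Dh[b]+O(\|r\|).
\end{equation}

\paragraph{One step.}
Fix $\theta\in\K\setminus V$ and put $e=r+\zeta$, so that $\theta^+=\theta-\eta\sum_ke_kY_k$. On the segment from $\theta$ to $\theta^+$, the distance to $V$ is at least $\|\Delta\|/2$. So the step has local norm $O(\eta\|e\|)$ at every point of the segment, and the third-order Taylor remainder of $\hat h$ is $O(\eta^3\|e\|^3)$. The first four moments of $\|e\|$ are bounded. Hence \eqref{eq:first} and \eqref{eq:second} give
\begin{equation}\label{eq:mean}
\mathbb E[\hat h^+-\hat h]\le-\tfrac{\eta^2\sigma^2}4\,g+C_1\eta\|r\|^3+C\eta^2\|r\|+C\eta^3 .
\end{equation}
Enlarge $C_1$ so that also $|\hat h-h|\le C_1\|r\|$ on $\K'\setminus V$.

The function $\|r\|^3$ has gradient $3\|r\|A^\top r$ and Hessian $O(\|r\|)$. Therefore
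\[
\mathbb E\big[\|r^+\|^3-\|r\|^3\big]\le-3\lambda\eta\|r\|^3+C\eta^2\|r\|+C\eta^3 .
\]
Let $W=\hat h+M\|r\|^3$ with $M=\max\{C_1^3,(C_1+1)/\lambda\}$. Since $x-x^3\le\frac12$ for $x\ge0$,
\begin{equation}\label{eq:compare}
h-\min\{C_1\|r\|,\tfrac12\}\le W\le h+C\|r\|\qquad\text{on }\K'\setminus V .
\end{equation}
By \eqref{eq:first} and a second-order Taylor bound, the increment $\Xi=W^+-W$ satisfies $|\Xi|\le C\eta\|r\|\|e\|+C\eta^2\|e\|^2$.

\paragraph{The supermartingale.}
Take $q=\eta^{-1/2}$. Then $q|\Xi|\le C\eta^{3/8}\le1$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,
\begin{align*}
q^{-1}\log\mathbb E\exp(q\Xi)&\le\mathbb E\,\Xi+q\,\mathbb E\,\Xi^2\\
&\le-\tfrac{\eta^2\sigma^2}4\,g-\eta\|r\|^3+C\big(\eta^2\|r\|+\eta^{3/2}\|r\|^2+\eta^3\big)\\
&\le-\tfrac{\eta^2\sigma^2}4\,g+C_2\eta^{5/2}.
\end{align*}
For the last line, substitute $\|r\|=\sqrt\eta\,x$ and note that $C(x+x^2)-x^3$ is bounded above on $[0,\infty)$. On $\{s\le\tau\}$ the process
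\[
\exp\Big(q\Big[W(\theta[t])-W(\theta[s])+\sum_{k=s}^{t-1}\big(\tfrac{\eta^2\sigma^2}4\,g(\theta[k])-C_2\eta^{5/2}\big)\Big]\Big),\qquad t\ge s,
\]
stopped at $\tau$, is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $\exp(q\eta^{1/4})$ is at most $\exp(-\eta^{-1/4})$. Together with \eqref{eq:compare}, this proves the claim. For smooth $h$ the same proof works on all of $\K$ with the Euclidean norm. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
The sharpness flow exists for all positive times, since $F\ge0$ and $\M$ is closed. Let $\K$ be a compact neighborhood of $\theta([0,S])$ in case (i), and of the closure of $\theta([0,\infty))$ in case (ii). Choose it small enough that $H\succeq\lambda I$ on some $\K'$.

\paragraph{Reaching the manifold.}
Fix a small $\varepsilon'>0$. Choose $S_0$ so that the gradient flow of $\loss$ at time $S_0$ is within $\varepsilon'$ of $\theta(0)$. Up to step $s_0=\lceil S_0/\eta\rceil$, SGD is Euler's scheme for this flow plus a martingale. Stopped on leaving the unit neighborhood of the flow, the martingale has variance proxy $O(\eta)$. So it is $O(\eta^{1/4})$ outside negligible events. By Gr\"onwall's inequality, the iterates stay in that neighborhood and $\|\theta[s_0]-\theta(0)\|\le2\varepsilon'$.

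Restart the process at $s_0$, and let $\tau$ be the first later exit from $\K$. By Lemma~\ref{lem:res}, the iterates stay within $C\varepsilon'$ of $\theta(0)$ until $s_1=s_0+t_0$, where $C$ does not depend on $\varepsilon'$. Moreover $\|r[t]\|\le C\eta^{1/4}$ for $s_1\le t\le\min\{\tau,T_\eta\}$.

\paragraph{Tracking.}
Apply Lemma~\ref{lem:avg} to each coordinate and its negative, for every $s\in[s_1,T_\eta]$. Whenever $s\le t\le\min\{\tau,T_\eta,s+S\eta^{-2}\}$,
\[
\theta[t]=\theta[s]-\frac{\eta^2\sigma^2}4\sum_{k=s}^{t-1}b(\theta[k])+O(\eta^{1/4}).
\]
The field $b$ is Lipschitz on $\K$. For any solution $\vartheta$ of \eqref{eq:flow} in $\K$, Gr\"onwall's inequality gives, in the same range,
\begin{equation}\label{eq:track}
\|\theta[t]-\vartheta(\eta^2(t-s))\|\le C_S\big(\|\theta[s]-\vartheta(0)\|+\eta^{1/4}\big).
\end{equation}
Take $s=s_1$ and $\vartheta=\theta(\cdot)$, and note that $\eta^2s_1\to0$. If $\varepsilon'$ and then $\eta$ are small, \eqref{eq:track} rules out an exit before step $S\eta^{-2}$ and proves (i).

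\paragraph{Collapse.}
Since $Y_i(\theta^\circ)\in V$, we have $V^\perp\subset\ker A(\theta^\circ)$. So $Q(\theta^\circ)$ is positive definite on $V^\perp$. By nondegeneracy and \eqref{eq:rayleigh}, there is $\varepsilon>0$ with the following properties.
\begin{itemize}
\item The ball of radius $4\varepsilon$ about $\theta^\circ$ lies in $\K$.
\item Solutions of \eqref{eq:flow} starting in this ball satisfy $\|\vartheta(s)-\theta^\circ\|\le e^{-cs}\|\vartheta(0)-\theta^\circ\|$.
\item $D(\log\|\Delta\|)[b]\ge c$ on this ball, away from $V$.
\end{itemize}
By the proof of (i), there is a deterministic time $s_2=O(\eta^{-2})$, with $s_2\ge s_1$, such that the iterates are bounded up to $s_2$ and $\|\theta[s_2]-\theta^\circ\|\le\varepsilon$.

Suppose that $s_2\le s\le\min\{\tau,T_\eta\}$ and $\|\theta[s]-\theta^\circ\|\le\varepsilon$. By \eqref{eq:length}, some point of $\M$ lies within $C\eta^{1/4}$ of $\theta[s]$. Use it as $\vartheta(0)$ in \eqref{eq:track}, with $S=1$. For the next $\lfloor\eta^{-2}\rfloor$ steps, up to time $T_\eta$, there is no exit and
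\[
\|\theta[t]-\theta^\circ\|\le e^{-c\eta^2(t-s)}\|\theta[s]-\theta^\circ\|+C\eta^{1/4}.
\]
This is at most $2\varepsilon$ throughout the window and at most $\varepsilon$ at its end. Induction over windows gives $\tau>T_\eta$ and the second bound in \eqref{eq:collapse}.

The first bound is trivial if $\theta[s_0]\in V$. Otherwise apply Lemma~\ref{lem:avg} with $h=\log\|\Delta\|$, $g=Dh[b]$ and $s=s_2$. It gives $\log\|\Delta[t]\|\le C-c\eta^2(t-s_2)$ for $s_2\le t\le T_\eta$. Since $\eta^2s_2=O(1)$, enlarging $C$ makes both bounds hold for all $t\le T_\eta$. \qed

\end{document}
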